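\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rM}{\mathbf{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\herdisc}{herdisc}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\rng}{rng}
\DeclareMathOperator{\ctr}{mid}
\DeclareMathOperator{\clip}{clip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\title{Continual Counting Maximizes the Gap Between Privacy and Discrepancy for Fixed $\delta$, but Not for Very Small $\delta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hereditary discrepancy is a standard benchmark for the error needed to answer linear queries $Ax$ under differential privacy. Bairaktari, Dahl and Larsen showed that the $n\times n$ prefix-sum matrix has private $\ell_\infty$ error $\Omega(\log^{3/2}n)$ times its hereditary discrepancy. We study how far this separation can be increased.

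For fixed $0<\eps\le1$ and $0<\delta\le\eps/2$, it cannot be increased by more than a constant factor, whatever the number of queries and whatever the norm. Every matrix of rank $r$ can be answered with error $O(\log^{3/2}(2r))$ times its hereditary discrepancy. The exponent previously available for arbitrary norms was $5/2$. The bound also holds with the smaller threshold of the basic reconstruction attack in place of hereditary discrepancy. The noise comes from a confined Brownian motion, and we do not claim that it can be sampled efficiently.

For very small $\delta$, the separation can be increased. Let $U=\min\{\ln n,\ln(\eps/\delta)\}$. For large $m\le n$, with $n^{-1/2}\le\eps\le1$, $0\le\delta\le\eps/100$ and $U\le m^{0.99}$, the largest $\ell_\infty$ separation among $m\times n$ matrices is $\Theta(\eps^{-1}\sqrt U\log^{3/2}m)$. An explicit $0/1$ matrix attains it, whereas prefix sums fall short once $U\gg\log m$.
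\end{abstract}

\section{Introduction}

How much more noise does it take to protect every individual than to stop an attacker from reconstructing the data? For linear queries, reconstruction attacks~\cite{DN03} are closely tied to the hereditary discrepancy of the query matrix~\cite{MN12}. Gaussian mechanisms match this quantity up to polylogarithmic factors~\cite{NTZ13,MNT20}. The subject of this paper is the true size of those factors.

Bairaktari, Dahl and Larsen~\cite{BDL26} recently proved that continual counting, given by the $n\times n$ prefix-sum matrix, needs $\ell_\infty$ error $\Omega(\log^{3/2}n)$ for fixed $\eps<1$ and small fixed $\delta$. For pure differential privacy they proved $\Omega(\log^2n)$. This matrix has hereditary discrepancy $1$. As they observed, the factor $\log^{3/2}m$ in the general upper bound for $m$ queries is therefore necessary.

Two ways of obtaining a larger separation remain. First, one may ask superpolynomially many queries, or measure error in another norm. For matrices of rank $r$, the best upper bounds we know of are $O(\sqrt{\log m}\log r)$ for $\ell_\infty$~\cite{NTZ13,MNT20} and $O(\log^{5/2}r)$ for all norms~\cite{DNTT18}. Second, one may let $\delta$ tend to zero. The general upper bound grows like $\sqrt{\log(1/\delta)}$, but the error of continual counting stops growing once $\delta$ is polynomially small. We show that the first way gives nothing for fixed privacy parameters, and that the second gives the full factor. Table~\ref{tab} summarizes the bounds.

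\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Setting}&\textbf{Upper Bound}&\textbf{Lower Bound}\\
\midrule
Fixed $\delta$, any norm, rank $r$&$\log^{5/2}r$ \cite{DNTT18}&$\log^{3/2}r$ \cite{BDL26}\\
&$\log^{3/2}r$ [Theorem~\ref{thm:up}]&\\
\midrule
Small $\delta$, $\ell_\infty$, $m\le n$&$\sqrt U\log^{3/2}m$&$\sqrt{\min\{U,\log m\}}\log^{3/2}m$ \cite{HL26}\\
&(\cite{NTZ13,MNT20}; Lemma~\ref{lem:gauss})&$\sqrt U\log^{3/2}m$ [Theorem~\ref{thm:low}]\\
\bottomrule
\end{tabular}
\caption{The largest ratio of private error to hereditary discrepancy, for fixed $\eps$. Here $U=\min\{\ln n,\ln(\eps/\delta)\}$. The last lower bound assumes $U\le m^{0.99}$.}
\label{tab}
\end{table}

We now fix definitions. Let $A\in\R^{m\times n}$ have columns $a_1,\dots,a_n$, let $A_S$ consist of the columns indexed by $S$, and let $\|\cdot\|$ be a norm on $\R^m$. A mechanism $\rM$ on $\{0,1\}^n$ is \emph{$(\eps,\delta)$-DP} if
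$\Pr[\rM(x)\in E]\le e^\eps\Pr[\rM(x')\in E]+\delta$
for every event $E$ and all $x,x'$ that differ in one bit. We write
\[
\err^{\eps,\delta}(A)=\inf_{\rM\text{ is }(\eps,\delta)\text{-DP}}\ \max_x\E\|\rM(x)-Ax\|,\qquad
\disc(A)=\min_{\chi\in\{-1,1\}^n}\|A\chi\|,
\]
and $\herdisc(A)=\max_S\disc(A_S)$. A subscript $\infty$ means that the norm is $\ell_\infty$. We use $\log$ for the base-$2$ logarithm, and $C$ for absolute constants that may change from line to line.

Our upper bound uses a parameter that is at most the hereditary discrepancy.

\begin{definition}[Reconstruction Threshold]
For $1\le k\le n$, let
\[
\rec_k(A)=\max_{|S|=k}\ \min_{x\in\R^S,\ \|x\|_1=k}\|A_Sx\|,\qquad \rec(A)=\max_k\rec_k(A).
\]
\end{definition}

A coloring of $S$ has $\ell_1$ norm $|S|$, so $\rec(A)\le\herdisc(A)$. Answers with error well below $\rec(A)$ reveal most bits of any input supported on the maximizing set $S$. Our first result says that this attack is always within a factor $O(\log^{3/2}(2r))$ of the optimal error.

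\begin{theorem}\label{thm:up}
Let $0<\eps\le1$ and $0<\delta\le\eps/2$. For every norm and every matrix $A$ of rank at most $r$, where $r\ge1$,
\[
\frac{\rec(A)}{16}\ \le\ \err^{\eps,\delta}(A)\ \le\ C\,\frac{\ln(\eps/\delta)}{\eps}\,\log^{3/2}(2r)\,\rec(A).
\]
More generally, suppose that $\rec_k(A)\le D(k/r)^\alpha$ for all $k$, where $0\le\alpha\le1/4$. Then there is a random vector $z$, independent of $x$, such that $Ax+z$ is $(\eps,\delta)$-DP and, with probability one,
\[
\|z\|\le C\,\frac{\ln(\eps/\delta)}{\eps}\,\min\{1/\alpha,\log(2r)\}^{3/2}\,D.
\]
\end{theorem}

Fix $\eps\in(0,1)$ and a sufficiently small $\delta>0$. Theorem~\ref{thm:up} and~\cite[Theorem 1]{BDL26} together show that the largest ratio $\err^{\eps,\delta}(A)/\herdisc(A)$ among $m\times n$ matrices is $\Theta(\log^{3/2}\min\{m,n\})$. This holds for $\ell_\infty$, and also when we maximize over all norms. The second part of the theorem shows that there is no separation when discrepancy grows polynomially.

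\begin{corollary}\label{cor:poly}
Fix $0<\eps\le1$ and $0<\delta\le\eps/2$. Consider a family of matrices, each equipped with a norm, that is closed under deleting columns. Suppose that the worst-case discrepancy of members with $n$ columns is $\Theta(n^\alpha)$ for some $\alpha>0$. Then their worst-case private error is also $\Theta(n^\alpha)$.
\end{corollary}

For example, halfspaces on $n$ points in fixed dimension $d\ge2$ have worst-case discrepancy $\Theta(n^{1/2-1/(2d)})$~\cite{Ale90,Mat95}. For fixed privacy parameters, this is therefore their worst-case private $\ell_\infty$ error. Muthukrishnan and Nikolov~\cite{MN12} obtained this rate for the root mean squared error, and for the maximum error up to logarithmic factors.

Our second result is the example for small $\delta$.

\begin{theorem}\label{thm:low}
Let $u\ge16$ and $h\ge32$ be integers and let $q=4^h$. Let $0<\eps\le1$ and $0\le\delta\le\eps e^{-u/4}$. There is a $0/1$ matrix $A$ with $2uq^2$ rows and at most $2^uq^2u/\eps$ columns such that
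\[
\herdisc_\infty(A)=O(\sqrt{uq})\qquad\text{and}\qquad \err_\infty^{\eps,\delta}(A)=\Omega\big(u\sqrt q\,h^{3/2}/\eps\big).
\]
\end{theorem}

\begin{corollary}\label{cor:gap}
Let $m\le n$, with $m$ larger than an absolute constant. Let $n^{-1/2}\le\eps\le1$ and $0\le\delta\le\eps/100$. Put $U=\min\{\ln n,\ln(\eps/\delta)\}$, with $U=\ln n$ if $\delta=0$, and assume $U\le m^{0.99}$. Then
\[
\sup_{0\ne A\in\R^{m\times n}}\frac{\err_\infty^{\eps,\delta}(A)}{\herdisc_\infty(A)}=\Theta\left(\frac{\sqrt U\,\log^{3/2}m}{\eps}\right).
\]
\end{corollary}

In this range, the general upper bound is thus tight in $m$, $\eps$ and $\delta$ simultaneously. The ratio for $m$ prefix sums is always $O(\eps^{-1}\log^2m)$, which is smaller when $U\gg\log m$. For square matrices and $\delta=0$, the corollary shows that the pure-DP bound of~\cite{BDL26} also gives a largest possible separation.

We do not settle the combination of arbitrary norms with $\delta\to0$. In particular, we do not know whether $\ln(\eps/\delta)$ can be replaced by its square root in the first part of Theorem~\ref{thm:up}.

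\paragraph{Overview.}
For Theorem~\ref{thm:up}, we show that a Brownian motion driven by the columns of $A$ leaves a certain ball only at a small exponential rate. This yields a density on the ball that changes little when shifted by a column. For Theorem~\ref{thm:low}, each individual contributes a Hadamard-encoded record to many running counts, and accurate counts allow us to decode that record. Section~\ref{sec:ideas} describes the ideas. Sections~\ref{sec:up} and~\ref{sec:low} give the proofs, with three lemmas deferred to the appendices.

\section{Related Work}

\paragraph{Discrepancy and Privacy.}
Hardt and Talwar~\cite{HT10} began the geometric study of the optimal error for a given matrix. The connection to hereditary discrepancy is developed in~\cite{MN12,NTZ13,MNT20}. The closest predecessor of Theorem~\ref{thm:up} is due to Dadush, Nikolov, Talwar and Tomczak-Jaegermann~\cite{DNTT18}. They approximate hereditary discrepancy in any norm, within a factor $O(\log^{5/2}r)$, by a Gaussian factorization. Such a factorization can be used directly as a mechanism.

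\paragraph{Lower Bounds.}
Harrison and Leeman~\cite{HL26} determine the error of continual counting for all $\eps\le1$ and $\delta\le1/4$. Our attack uses the accumulation of ranges along a tree from~\cite{BDL26}, in the four-ary form with clipped midranges from~\cite{HL26}. One-way marginals give a separation of order $\sqrt U$ by~\cite{HT10,SU16} and Spencer's theorem~\cite{Spe85}. Theorem~\ref{thm:low} shows that this factor and $\log^{3/2}m$ can be multiplied. Its discrepancy bound follows the compactly supported Metropolis walk of Altschuler and Tikhomirov~\cite{AT26} and the coupling of three walks of Aden-Ali~\cite{Ade26}, which build on~\cite{LSS22}.

\paragraph{Bounded Noise and Small Balls.}
For worst-case counting queries, non-Gaussian mechanisms are known to avoid the union bound over queries~\cite{DK22,GKM21}. Squared Dirichlet eigenfunctions serve as nearly shift-invariant densities in constructions of foams~\cite{KORW08,AK09}. Our passage from covering numbers to small ball probabilities is that of Kuelbs and Li~\cite{KL93}. Bounding such probabilities through a dyadic expansion is also classical; see Bass~\cite{Bas88} for the Brownian sheet. Our contribution is to combine these tools into a mechanism for every matrix and norm.

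\section{Proof Overview and Main Ideas}\label{sec:ideas}

This section is informal. We take $\alpha=0$, fix $\eps$ and $\delta$ until the last paragraph, and normalize $\rec(A)=1$.

\paragraph{Small Balls Instead of Expected Norms.}
Earlier mechanisms add Gaussian noise and bound its expected norm. That step costs a union bound over the queries, or the $K$-convexity constant of the norm. We only ask that a Gaussian be small with a probability that is not too tiny. Give the columns weights $w_i$ that sum to one, and let $G=\sum_i\sqrt{w_i}g_ia_i$ for independent standard Gaussians $g_i$. Since reconstruction fails, the dual unit ball cannot shatter many columns. We deduce that $\Pr[\|G\|\le t]\ge e^{-C/t^2}$, with no logarithmic loss.

\paragraph{A Binary Tree in an Auxiliary Time.}
Run a Brownian motion whose increments over unit time are distributed as $G$. It is a sum of independent tent functions, one for each dyadic time interval. Forcing a tent of length $\ell$ to have height at most $\Lambda$ has probability at least $e^{-C\ell/\Lambda^2}$. Only $h\approx\log r$ levels matter, so the total cost per unit time is $Ch/\Lambda^2$. For $\Lambda\approx\sqrt h$ this is a small constant, and the motion stays within distance $h\Lambda\approx h^{3/2}$ of the origin. This is the same calculation that gives the error of the binary tree mechanism, although $A$ need not have any tree structure.

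\paragraph{From Confinement to Noise.}
The rate at which the motion leaves a ball is the first Dirichlet eigenvalue of that ball. A small eigenvalue gives a density with small derivatives along the columns, on average under $w$. A separation argument removes the weights. Adding independent samples then gives $(\eps,\delta)$-DP.

\paragraph{The Case of Small $\delta$.}
Group privacy is useful down to probabilities of about $e^{-U}$. A bit in a stream of length $m$ hides only its position, which is worth $\log m$ bits. We instead let each individual hide $u\approx U$ signs. If the error is too small, a score summed over the tree recovers most of them, which blind guessing does with probability $e^{-\Omega(u)}$. We must also keep the discrepancy small. A union bound over time steps would lose a factor $\sqrt{\log m}$, so we choose the coloring with a random walk that never leaves a cube.

\section{Formal Upper Bound Proof for Arbitrary Norms}\label{sec:up}

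In this section we prove Theorem~\ref{thm:up} and Corollary~\ref{cor:poly}. We may assume $A\ne0$.

\paragraph{Reconstruction.}
We begin with the standard attack of~\cite{DN03,MN12}.

\begin{lemma}\label{lem:rec}
Let $\eps\le1$ and $\delta\le1/2$, and let $\rM$ be an $(\eps,\delta)$-DP mechanism with error $\eta$. For every $S\subseteq[n]$, there is a random $\chi\in\{-1,0,1\}^S$ with $\E\|\chi\|_1\ge|S|/8$ and $\E\|A_S\chi\|\le2\eta$.
\end{lemma}

\begin{proof}
Draw $x$ uniformly among the binary inputs supported on $S$. Let $\hat x$ minimize $\|\rM(x)-A\hat x\|$ among these inputs, and put $\chi=\hat x-x$. The triangle inequality gives $\|A_S\chi\|\le2\|\rM(x)-Ax\|$.

Fix $i\in S$ and all other bits. Let $p_b$ be the probability that $\hat x_i\ne b$ when $x_i=b$. Privacy gives $1-p_0\le e^\eps p_1+\delta$ and $1-p_1\le e^\eps p_0+\delta$. Hence $(p_0+p_1)/2\ge(1-\delta)/(1+e^\eps)\ge1/8$.
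\end{proof}

If $S$ attains $\rec(A)$, then $\|A_S\chi\|\ge\rec(A)\|\chi\|_1/|S|$. This proves the lower bound in Theorem~\ref{thm:up}. The first upper bound is the case $\alpha=0$, $D=\rec(A)$ of the second. We therefore assume $\rec_k(A)\le D(k/r)^\alpha$ for all $k$, and set
\[
h=\min\{1/\alpha,\log(2r)\}\ge1,\qquad \beta=\frac1{1-\alpha}\in[1,4/3],\qquad \kappa=\frac2{1-2\alpha}=\frac{2\beta}{2-\beta}\in[2,4].
\]

\paragraph{From Reconstruction to Covering Numbers.}
Let $F$ be a class of real functions. A finite set $S$ is \emph{$t$-shattered} by $F$ if there are levels $(\theta_i)_{i\in S}$ with the following property: for each $S'\subseteq S$, some $f\in F$ has $f(i)\ge\theta_i+t$ on $S'$ and $f(i)\le\theta_i$ on $S\setminus S'$. Let $v(F,t)$ be the largest size of a $t$-shattered set. Let $N(K,K')$ be the number of translates of $K'$ needed to cover $K$. We use two published results.

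\begin{fact}[Rudelson and Vershynin~\cite{RV06}]\label{f:rv}
Suppose that $v(F,4t)\le v(F,t)/2$ for all $t>0$. For every finitely supported probability measure $w$ and every $t>0$, a subset of $F$ that is $t$-separated in $L_2(w)$ has at most $\exp(Cv(F,t/C))$ elements.
\end{fact}

\begin{fact}[Artstein, Milman and Szarek~\cite{AMS04}]\label{f:ams}
Let $K$ be a symmetric convex body in a Euclidean space with unit ball $B$, and let $K^\circ$ be its polar. Then $\ln N(B,tK^\circ)\le C\ln N(K,tB/C)$ for all $t>0$.
\end{fact}

Fix positive weights $w_1,\dots,w_n$ with sum one. Let $W=A\,\mathrm{diag}(\sqrt{w_1},\dots,\sqrt{w_n})$. We work in the row space of $W$, which has dimension at most $r$. Let $B$ be its Euclidean unit ball, and let $L$ be the symmetric convex body $\{x:\|Wx\|\le1\}$ in this space.

\begin{lemma}\label{lem:cover}
For all $t>0$, we have $\ln N(B,tL)\le Cr\,(D/(rt))^\beta$.
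\end{lemma}

\begin{proof}
Let $F$ consist of the functions $i\mapsto\langle y,a_i\rangle$ on $[n]$, where $y$ ranges over the dual unit ball. Suppose that a set $S$ of size $k$ is $t$-shattered, and let $x\in\R^S$. Choose $f\in F$ for the subset $\{i:x_i>0\}$ and $f'\in F$ for its complement. Then
\[
t\|x\|_1\le\sum_{i\in S}x_i(f(i)-f'(i))\le2\|A_Sx\|.
\]
Thus $kt/2\le\rec_k(A)\le D(k/r)^\alpha$, which gives
\[
v(F,t)\le\bar v(t):=\lfloor r(2D/(rt))^\beta\rfloor.
\]

To apply Fact~\ref{f:rv}, we enlarge $F$ until equality holds. For each integer $k\ge1$, define $t_k$ by $r(2D/(rt_k))^\beta=k$. Add a block of $k$ new points, together with all $\{0,t_k\}$-valued functions on that block. Regard $[n]$ as one more block, and extend every function by zero outside its own block.

No two points from different blocks are shattered. Indeed, at each point one of the two alternatives in the definition excludes the value $0$, and no function is nonzero at both points. The enlarged class therefore has $v(\cdot,t)=\bar v(t)$, and $\bar v(4t)\le\bar v(t)/2$.

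With the $L_2(w)$ metric, $F$ is isometric to $K=\{W^\top y:\|y\|_*\le1\}$. A maximal separated set is a net, so Fact~\ref{f:rv} gives $\ln N(K,tB)\le Cr(D/(rt))^\beta$. Since $K^\circ=L$, Fact~\ref{f:ams} completes the proof.
\end{proof}\paragraph{From Covering Numbers to Small Balls.}
Let $\gamma$ be the standard Gaussian measure on the row space of $W$, and let $G=\sum_i\sqrt{w_i}g_ia_i$ with independent standard Gaussians $g_i$. Define
\[
\phi(t)=-\ln\Pr[\|G\|\le t]=-\ln\gamma(tL),\qquad \psi(\tau)=\frac1r\,\phi\Big(\frac{\tau D}{\sqrt r}\Big).
\]
Write $\Phi$ for the standard normal distribution function. We use the Gaussian isoperimetric inequality $\gamma(S+\lambda B)\ge\Phi(\Phi^{-1}(\gamma(S))+\lambda)$. We also use Anderson's inequality, which says that translating a symmetric convex set cannot increase its Gaussian measure.

\begin{lemma}\label{lem:ball}
For all $\tau>0$, we have $\psi(\tau)\le C\min\{\tau^{-1},\ \tau^{-\kappa},\ r^3\tau^{-8}\}$.
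\end{lemma}

\begin{proof}
For $s\le1$, a change of variables gives $\gamma(stL)\ge s^r\gamma(tL)$. Hence
\begin{equation}\label{eq:scale}
\psi(\tau)\le\psi(1)+\ln(1/\tau)\qquad(0<\tau\le1).
\end{equation}
Let $\tau_0=r^{1/\kappa}$ and $Q=\sup_{0<\tau\le\tau_0}\tau^\kappa\psi(\tau)$. By~\eqref{eq:scale}, $Q$ is finite.

We bound $Q$ as in~\cite{KL93}. For $\lambda=\sqrt{2\phi(t)}$ we have $\Phi(-\lambda)\le\gamma(tL)$, so $\gamma(tL+\lambda B)\ge1/2$. This set is covered by $N(\lambda B,tL)$ translates of $2tL$. Anderson's inequality gives $\phi(2t)\le\ln2+\ln N(\lambda B,tL)$. By Lemma~\ref{lem:cover},
\[
\psi(2\tau)\le\frac{\ln2}r+C\bigg(\frac{\sqrt{\psi(\tau)}}\tau\bigg)^\beta.
\]
Multiply by $(2\tau)^\kappa$ and take the supremum over $2\tau\le\tau_0$. Since $\beta(\kappa/2+1)=\kappa$, we obtain $Q\le\ln2+CQ^{\beta/2}$. As $\beta/2\le2/3$, it follows that $Q\le Q_0$ for an absolute constant $Q_0$.

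Next let $t_0=\tau_0D/\sqrt r$, so that $\gamma(t_0L)\ge e^{-Q_0}$. A symmetric convex body of inradius $\rho$ lies in a slab of Gaussian measure at most $\rho$. Therefore $t_0L\supseteq e^{-Q_0}B$. For $s\ge1$, convexity gives $st_0L\supseteq t_0L+(s-1)e^{-Q_0}B$, and isoperimetry gives
\[
\phi(st_0)\le-\ln\Phi\big((s-1)e^{-Q_0}-\sqrt{2Q_0}\big)\le Cs^{-8}.
\]
We have shown, for both $\tau\le\tau_0$ and $\tau\ge\tau_0$, that
\[
\psi(\tau)\le Cr^{-1}\min\{(\tau_0/\tau)^\kappa,(\tau_0/\tau)^8\}.
\]
Since $\tau_0^\kappa=r$ and $\tau_0\le\sqrt r$, this proves the second and third bounds. The first follows from the second when $\tau\ge1$, and from~\eqref{eq:scale} when $\tau<1$.
\end{proof}

\paragraph{Confining Brownian Motion.}
Let $V$ be the column space of $A$, with Lebesgue measure. Write $\partial_i$ for the directional derivative along $a_i$. Let $\Omega=\{y\in V:\|y\|<C_1h^{3/2}D\}$, where $C_1$ is a sufficiently large absolute constant. Note that $\Omega$ does not depend on $w$. Let $\mathcal P$ be the set of smooth probability densities with compact support in $\Omega$.

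\begin{lemma}\label{lem:bm}
For every choice of positive weights $w$ with sum one, some $p\in\mathcal P$ satisfies $\sum_iw_i\int|\partial_ip|<1/4$.
\end{lemma}

\begin{proof}
Let $X_t=\sum_i\sqrt{w_i}B_i(t)a_i$, where the $B_i$ are independent standard Brownian motions. Let $T$ be a power of two. On $[0,T]$, the L\'evy--Ciesielski expansion reads
\[
X_t=\frac t{\sqrt T}\,G_*+\sum_I\sqrt{|I|}\,\Delta_I(t)\,G_I.
\]
Here $I$ ranges over all dyadic subintervals of $[0,T]$, the function $\Delta_I$ is the tent of height $1/2$ on $I$, and $G_*$ and the $G_I$ are independent copies of $G$.

Let $\Lambda\ge1$. For each $\ell=2^j$ with $j\in\mathbb Z$, set $R_\ell=\Lambda Db_\ell$, where
\[
b_\ell=\begin{cases}\ell^{1/4}&\ell<1,\\(\ell/r)^{\alpha/2}&1\le\ell\le r,\\(r/\ell)^{1/4}&\ell>r.\end{cases}
\]
The middle range has at most $\log(2r)$ terms, and it is a geometric series when $\alpha>0$. Hence $\sum_\ell b_\ell\le Ch$. Define the cost of level $\ell$ by
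\[
c_\ell=\frac1\ell\,\phi\Big(\frac{R_\ell}{\sqrt\ell}\Big)=\frac r\ell\,\psi\Big(\Lambda b_\ell\sqrt{r/\ell}\Big).
\]
In the three ranges we apply the third, second and first bound of Lemma~\ref{lem:ball}, respectively. Using $\kappa/2-1=\kappa\alpha$, we get
\[
c_\ell\le\begin{cases}C\Lambda^{-8}\ell&\ell<1,\\C\Lambda^{-\kappa}(\ell/r)^{\kappa\alpha/2}\le C\Lambda^{-2}b_\ell&1\le\ell\le r,\\C\Lambda^{-1}(r/\ell)^{1/4}&\ell>r.\end{cases}
\]
Thus $\sum_\ell c_\ell\le C(\Lambda^{-1}+h\Lambda^{-2})$. Take $\Lambda$ to be a large constant multiple of $\sqrt h$, so that $\sum_\ell c_\ell\le1/400$.

Consider the event that $\sqrt T\|G_*\|\le R_T$ and that $\sqrt{|I|}\|G_I\|\le R_{|I|}$ for all $I$. By independence, its probability is at least $\exp(-2T\sum_\ell c_\ell)\ge e^{-T/200}$. At most one tent of each length is nonzero at any time. On this event we therefore have $\|X_t\|\le2\sum_\ell R_\ell\le Ch^{3/2}D$ for all $t\le T$. For large enough $C_1$,
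\begin{equation}\label{eq:survive}
\Pr[X_t\in\Omega\text{ for all }t\le T]\ge e^{-T/200}.
\end{equation}

The process $X$ is a nondegenerate Brownian motion on $V$, with generator $\frac12\sum_iw_i\partial_i^2$. When it is killed on leaving $\Omega$, its semigroup has norm $e^{-\lambda t/2}$ on $L_2(\Omega)$, where
\[
\lambda=\inf\Big\{\sum_iw_i\int(\partial_if)^2:\ f\in C_c^\infty(\Omega),\ \int f^2=1\Big\}
\]
is the first Dirichlet eigenvalue. The density of $X_1$ is bounded. By the Markov property and Cauchy--Schwarz, the left side of~\eqref{eq:survive} is at most $C'e^{-\lambda(T-1)/2}$, with $C'$ independent of $T$. Letting $T\to\infty$ gives $\lambda\le1/100$.

Choose an admissible $f$ with $\sum_iw_i\int(\partial_if)^2<1/64$, and put $p=f^2$. By Cauchy--Schwarz,
\[
\sum_iw_i\int|\partial_ip|\le2\Big(\sum_iw_i\int(\partial_if)^2\Big)^{1/2}<\frac14.\qedhere
\]
\end{proof}

\paragraph{One Density for All Columns.}
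We now remove the weights.

\begin{lemma}\label{lem:minimax}
Some $p\in\mathcal P$ satisfies $\int|\partial_ip|<1/2$ for every $i$.
\end{lemma}

\begin{proof}
Consider the set of $y\in\R^n$ such that some $p\in\mathcal P$ has $\int|\partial_ip|\le y_i$ for all $i$. This set is convex. If the lemma fails, it is disjoint from the open convex set $(-\infty,1/2)^n$. A separating hyperplane then gives nonnegative weights $w'$, with sum one, such that $\sum_iw_i'\int|\partial_ip|\ge1/2$ for all $p\in\mathcal P$. The positive weights $w_i=w'_i/2+1/(2n)$ contradict Lemma~\ref{lem:bm}.
\end{proof}

The next lemma, proved in Appendix~\ref{app:amp}, turns this density into a mechanism.

\begin{lemma}\label{lem:amp}
Let $p$ be as in Lemma~\ref{lem:minimax}, let $0<\eps\le1$ and $0<\delta\le\eps/2$, and let $N=\lceil128\ln(\eps/\delta)\rceil$. Let $z$ be $24/\eps$ times the sum of $N+1$ independent samples from $p$. Then $Ax+z$ is $(\eps,\delta)$-DP.
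\end{lemma}

Every sample lies in $\Omega$, so $\|z\|\le24(N+1)C_1h^{3/2}D/\eps$. This proves Theorem~\ref{thm:up}.

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Constants in this proof depend on the family. A member with $n$ columns has $\rec_k(A)\le Ck^\alpha\le Cn^\alpha(k/n)^{\min\{\alpha,1/4\}}$. Theorem~\ref{thm:up} with $r=n$ gives the upper bound.

For the lower bound, take a member with $\disc(A)\ge cn^\alpha$ and a mechanism with error $\eta$. In Lemma~\ref{lem:rec}, the event $\|\chi\|_1\ge|S|/16$ has probability at least $1/15$. So every set $S$ has a coloring of at least $|S|/16$ of its elements with norm at most $30\eta$. Apply this $j$ times, each time to the uncolored columns, and color the rest optimally. This gives $cn^\alpha\le30j\eta+C(15/16)^{j\alpha}n^\alpha$. A large constant $j$ yields $\eta=\Omega(n^\alpha)$.
\end{proof}

\section{Formal Lower Bound Proof for Small $\delta$}\label{sec:low}

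In this section we prove Theorem~\ref{thm:low} and Corollary~\ref{cor:gap}. Recall that $u\ge16$, $h\ge32$, $q=4^h$ and $\delta\le\eps e^{-u/4}$.

\paragraph{The Matrix.}
Let $H$ be a $q\times q$ Hadamard matrix, and let $g=\lfloor u/(8\eps)\rfloor\ge u/(16\eps)$. A \emph{cell} is a triple $c=(i,j,\xi)\in[q]\times[q]\times\{-1,1\}^u$. We think of $i$ as an arrival time and of $(j,\xi)$ as a record. The vector $\tilde a_c$ has coordinates
\[
\tilde a_c(t,l,k)=\one\{t\ge i\}\,\xi_lH_{kj},\qquad(t,l,k)\in[q]\times[u]\times[q].
\]
Let $\tilde A$ have $g$ copies of each $\tilde a_c$ as its columns. We obtain the $0/1$ matrix $A$ by replacing each row of $\tilde A$ with two rows: the indicator of its $+1$ entries and the indicator of its $-1$ entries. Then $A$ has the claimed dimensions. Subtracting the answers to each pair of rows shows that $\err_\infty^{\eps,\delta}(\tilde A)\le2\err_\infty^{\eps,\delta}(A)$.

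\paragraph{Bounding the Hereditary Discrepancy.}
Appendix~\ref{app:walk} proves the following lemma by the method of~\cite{Ade26,AT26}.

\begin{lemma}\label{lem:walk}
Let $N\le d^2$ and $v_1,\dots,v_N\in[-1,1]^d$. There are signs $\chi_1,\dots,\chi_N$ such that $\|\sum_{s\le t}\chi_sv_s\|_\infty\le C\sqrt d$ for all $t$.
\end{lemma}

Let $d=2uq$, so that $A$ has $dq\le d^2$ rows. Sort a set $S$ of columns by arrival time. For each $t$, the $d$ coordinates of $A_S\chi$ belonging to time $t$ form a signed partial sum of vectors in $\{0,1\}^d$. Lemma~\ref{lem:walk} gives $\disc_\infty(A_S)\le C\sqrt d$ whenever $|S|\le dq$.

For a general $S$, take a vertex $y$ of the polytope $\{y\in[-1,1]^S:A_Sy=0\}$. The set $S'$ of coordinates with $|y_i|<1$ has size at most $dq$. By the theorem of Lov\'asz, Spencer and Vesztergombi~\cite{LSV86}, these coordinates can be rounded to signs while changing $A_Sy$ by at most $2\herdisc_\infty(A_{S'})$ in $\ell_\infty$. Hence $\herdisc_\infty(A)=O(\sqrt{uq})$.

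\paragraph{A Score on the Tree.}
Consider the complete four-ary tree on $[q]$. We identify a node $v$ with its interval of leaves, and call its children $v_0,v_1,v_2,v_3$ from left to right. For $z\in\R^q$, let $\rng_v(z)$ be the difference between the maximum and minimum of $z$ on $v$, and let $\ctr_v(z)$ be their average. For internal $v$, put $d_v(z)=\ctr_{v_2}(z)-\ctr_{v_0}(z)$. We have
\[
\rng_v\ge\tfrac12(\rng_{v_0}+\rng_{v_2})+|d_v|,\qquad \rng_v\ge\tfrac12(\rng_{v_1}+\rng_{v_3}).
\]
Average these inequalities and unfold them from the root, as in~\cite{BDL26,HL26}. This gives $2\|z\|_\infty\ge\frac12\sum_v(|v|/q)|d_v(z)|$. A uniform $i\in[q]$ lies in $v_1$ with probability $|v|/(4q)$, so
\begin{equation}\label{eq:acc}
\E_i\sum_{v:\,i\in v_1}|d_v(z)|\le\|z\|_\infty.
\end{equation}

Let $a=2^{-9}g\sqrt{qh}$, and note that $a\ge2g$. Let $\clip$ denote the projection of $\R$ onto $[-a,a]$. Define
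\[
F(z,i)=\sum_v\big(\one\{i\in v_1\}-\one\{i\in v_3\}\big)\clip(d_v(z)).
\]
The functions of $i$ in parentheses are orthogonal. Within each level, their mean squares sum to $1/2$. Therefore
\begin{equation}\label{eq:var}
\E_iF(z,i)^2\le a^2h.
\end{equation}

Suppose that $z'$ is obtained by adding $sg$ to $z$ at all times $t\ge i$, where $s\in\{-1,1\}$. This adds $sg$ to $d_v$ if $i\in v_1$, and leaves $d_v$ unchanged if $i\in v_3$. Since $\clip$ is monotone,
\begin{equation}\label{eq:shift}
s\big(F(z',i)-F(z,i)\big)\ge g\big(\nu(i)-b(z,i)\big).
\end{equation}
Here $\nu(i)$ counts the nodes $v$ with $i\in v_1$, and $b(z,i)$ counts those among them with $|d_v(z)|>a/2$. By~\eqref{eq:acc}, $\E_ib(z,i)\le2\|z\|_\infty/a$.

\paragraph{Decoding a Record.}
For a vector $Y$ indexed by $(t,l,k)$, write $Y^{lk}\in\R^q$ for its restriction to a fixed pair $(l,k)$. Given $Y$, $i$ and $j$, the decoder outputs the signs of
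\[
\Gamma_l(Y)=\sum_{k=1}^qH_{kj}F(Y^{lk},i),\qquad l\in[u].
\]
We say that it \emph{succeeds} if its output is within Hamming distance $u/8$ of $\xi$ or of $-\xi$.

Let $\rM$ be an $(\eps,\delta)$-DP mechanism for $\tilde A$ with error $\eta$. Suppose, for a contradiction, that $\eta\le2^{-14}ah$. Form a random input $x$ by drawing a uniform bit for each cell and assigning it to all $g$ copies of that cell. Independently, draw a uniform cell $c=(i,j,\xi)$, and obtain $x'$ by flipping its $g$ bits. Put
\[
Z=\rM(x)-\tilde Ax,\qquad Y=\rM(x)-\tilde Ax'=Z+\sigma g\,\tilde a_c,
\]
where $\sigma\in\{-1,1\}$. Note that $Z$ is independent of $c$. Applying~\eqref{eq:shift} with $s=\sigma\xi_lH_{kj}$ and summing over $k$ gives
\begin{equation}\label{eq:signal}
\sigma\xi_l\Gamma_l(Y)\ge gq\,\nu(i)-g\sum_kb(Z^{lk},i)-|\Gamma_l(Z)|.
\end{equation}

We bound the three terms in turn. The variable $\nu(i)$ is binomial with parameters $h$ and $1/4$, so Hoeffding's inequality gives $\Pr[\nu(i)<h/8]\le e^{-h/32}\le1/e$. Markov's inequality gives
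\[
\Pr\Big[\sum_kb(Z^{lk},i)\ge\frac{qh}{32}\Big]\le\frac{64\eta}{ah}\le\frac1{256}.
\]
Finally, the rows of $H$ are orthogonal, so~\eqref{eq:var} gives
\[
\E\,\Gamma_l(Z)^2=\sum_k\E\,F(Z^{lk},i)^2\le qa^2h=(2^{-9}gqh)^2.
\]
Hence $\Pr[|\Gamma_l(Z)|\ge gqh/32]\le1/256$.

Call $l$ \emph{bad} if one of the last two events occurs. The expected number of bad indices is at most $u/128$, so more than $u/8$ are bad with probability at most $1/16$. If $\nu(i)\ge h/8$ and $l$ is not bad, then the right side of~\eqref{eq:signal} is positive. The decoder therefore succeeds on $Y$ with probability at least $1-1/e-1/16>1/2$.

\paragraph{Comparing with the Flipped Input.}
Now run the decoder on $Y'=\rM(x')-\tilde Ax'$ instead. The input $x'$ is independent of $c$, so $\xi$ is uniform given $(Y',i,j)$. By Hoeffding's inequality, the decoder succeeds with probability at most $2e^{-9u/32}\le2e^{-u/4}$.

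For fixed $x$ and $c$, the inputs $x$ and $x'$ differ in $g$ bits. Group privacy gives, for every event $E$,
\[
\Pr[\rM(x)\in E]\le e^{g\eps}\big(\Pr[\rM(x')\in E]+\delta/\eps\big).
\]
Let $E$ be the set of outputs $y$ such that the decoder succeeds on $y-\tilde Ax'$. Averaging over $x$ and $c$ yields
\[
\tfrac12<e^{u/8}\cdot3e^{-u/4}\le3e^{-2}<\tfrac12,
\]
a contradiction. Thus $\eta>2^{-23}g\sqrt q\,h^{3/2}$, which proves Theorem~\ref{thm:low}.

\paragraph{The Matching Upper Bound.}
Let $\gamma_2(A)$ be the least possible maximum Euclidean row norm of $L$, over factorizations $A=LR$ in which every column of $R$ has Euclidean norm at most $1$. The approximate-DP case of the next lemma is the usual factorization mechanism. The pure-DP case removes polylogarithmic factors from a comparison in~\cite{NTZ13}. Appendix~\ref{app:gauss} proves both.

\begin{lemma}\label{lem:gauss}
Let $m,n\ge2$, $0<\eps\le1$ and $0\le\delta\le\eps/2$, and let $U=\min\{\ln n,\ln(\eps/\delta)\}$. Then $\err_\infty^{\eps,\delta}(A)\le C\eps^{-1}\sqrt{U\log m}\,\gamma_2(A)$.
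\end{lemma}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
The upper bound follows from Lemma~\ref{lem:gauss} and the inequality $\gamma_2(A)\le C\log m\cdot\herdisc_\infty(A)$ of~\cite{MNT20}.

For the lower bound, let $u=\max\{16,\lfloor U/10\rfloor\}$, so that $\delta\le\eps e^{-u/4}$. Let $q=4^h$ be the largest power of $4$ that is at most $m^{0.004}$. For large $m$ we have $h\ge32$ and $2uq^2\le m$. We also have
\[
2^uq^2u/\eps\le2^{16}n^{0.07}\cdot n^{0.008}\cdot(16+\ln n)\cdot n^{1/2}\le n.
\]
Pad the matrix of Theorem~\ref{thm:low} with zeros to size $m\times n$. Its ratio is $\Omega(\sqrt u\,h^{3/2}/\eps)$, where $u\ge U/20$ and $h=\Omega(\log m)$.
\end{proof}

\appendix
\section{Amplifying Privacy}\label{app:amp}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
Fix a column $a=a_i$. For a smooth density $\rho$ on $V$, define $J(\rho)=\int(|\partial_i\rho|-24\rho)_+$. This functional is convex and invariant under translations.

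We first split off a uniform component of $p$, a standard coupling device. Let $p_*(y)=\min_{0\le t\le1}p(y+ta)$. Then
\[
\int p_*\ge1-\int|\partial_ip|\ge\frac12\qquad\text{and}\qquad p(y)\ge\int_0^1p_*(y-ta)\,dt.
\]
So $p$ is an equal mixture of two distributions. One of them is the law of $Y+\theta a$, where $Y$ has density proportional to $p_*$ and $\theta$ is independent and uniform on $[0,1]$.

Let $f_k$ be the density of a sum $S_k$ of $k$ independent uniform variables on $[0,1]$. Put $p_k(y)=\int p(y-ta)f_k(t)\,dt$, with $p_0=p$. Apply the splitting to $N$ of the $N+1$ samples. The density $\bar p$ of their total is then a mixture of translates of $p_k$, where $k$ is binomial with parameters $N$ and $1/2$. We always have $J(p_k)\le1/2$.

Now let $k\ge8$. The density $f_k$ is log-concave, symmetric about $k/2$, and at most $1$. By monotonicity and Hoeffding's inequality,
\[
\tfrac k8f_k(k/8)\ge\Pr[S_k\le k/8]\ge8^{-k},\qquad
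\tfrac k8f_k(k/4)\le\Pr[S_k\le3k/8]\le e^{-k/32}.
\]
The first inequality gives $f_k(k/8)\ge e^{-3k}$. Concavity of $\ln f_k$ and symmetry then give $|f_k'|\le24f_k$ on $[k/4,3k/4]$. It follows that
\[
J(p_k)\le\int(|f_k'|-24f_k)_+\le2f_k(k/4)\le2e^{-k/32}.
\]
We have $N\ge32$, and $k<N/4$ with probability at most $e^{-N/8}$. Therefore $J(\bar p)\le3e^{-N/128}\le3\delta/\eps$.

After scaling by $24/\eps$, the density $\rho$ of $z$ satisfies $\int(|\partial_i\rho|-\eps\rho)_+=(\eps/24)J(\bar p)\le\delta/8$. For an event $E$, the function $P(t)=\Pr[z+ta\in E]$ thus obeys $|P'|\le\eps P+\delta/8$. Gr\"onwall's inequality gives $P(1)\le e^\eps(P(0)+\delta/8)\le e^\eps P(0)+\delta$. The same bound holds with $0$ and $1$ exchanged.
\end{proof}

\section{Balancing Partial Sums in a Cube}\label{app:walk}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Call a law on $\{-1,0,1\}$ \emph{admissible} if each of the two signs has probability at most $1/3$, and the two together have probability at least $1/3$. We claim that any three admissible laws can be coupled so that the sum is always $1$ or $-1$.

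The admissible laws form a triangle. Its vertices are the uniform law and the two laws with mass $1/3$ on one sign and $2/3$ on zero. By convexity, it suffices to couple three vertices. Suppose that the first $k$ are uniform, and that each remaining law $j$ uses the sign $s_j$. Assign mass as follows:
\begin{itemize}
\item if $k=0$, nothing;
\item if $k=1$, mass $1/6$ to $(-s_2,s_2,s_3)$;
\item if $k=2$, mass $1/3$ to $(1,-1,s_3)$;
\item if $k=3$, mass $1/4$ to each of $(1,-1,1)$ and $(-1,1,-1)$.
\end{itemize}
This uses total mass $k/6$ and exceeds no marginal probability. The unused marginal probabilities of nonzero values sum to $(3+k)/3-k/2=1-k/6$. Assign them to the outcomes with exactly one nonzero entry. This proves the claim.

Let $L=C_0\sqrt d$, and let $p(y)$ be the density on $(-L,L)^d$ proportional to $\prod_j(1-y_j^2/L^2)^8$. At step $t$, a walk at $y$ moves to $y\pm v_t$ with probability $\frac13\min\{1,p(y\pm v_t)/p(y)\}$, and otherwise stays. Detailed balance shows that each step preserves $p$.

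Call $y$ \emph{good} if $\sum_j(L-|y_j|)^{-2}\le1/64$. In that case $L-|y_j|\ge8$ for all $j$. The second derivative of $-8\ln(1-s^2/L^2)$ on $[y_j-1,y_j+1]$ is then at most $64(L-|y_j|)^{-2}$. Summing over $j$ gives $p(y+v_t)p(y-v_t)\ge p(y)^2/e$. The two density ratios therefore sum to at least $2/\sqrt e\ge1$, so the law of the step from a good point is admissible.

Under $p$, the variables $W_j=L^2/(L-|y_j|)^2$ are independent. Their common law does not depend on $L$ and has a finite fourth moment. For large enough $C_0$, Markov's inequality for the fourth central moment gives
\[
\Pr[y\text{ is not good}]\le\frac{Cd^2}{(L^2/64-d\,\E W_1)^4}\le\frac1{4d^2}.
\]

Start three walks from $p$. When all three positions are good, couple their steps as in the claim. Otherwise let them move independently. Each walk has law $p$ at all times. With probability at least $1-3N/(4d^2)>0$, all three positions are good before every step. On this event, let $\chi_t\in\{-1,1\}$ be the sum of the three multipliers of $v_t$. Each partial sum $\sum_{s\le t}\chi_sv_s$ is the total displacement of the three walks, so its $\ell_\infty$ norm is at most $6L$.
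\end{proof}

\section{Factorization Mechanisms}\label{app:gauss}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $A=LR$ attain $\gamma_2(A)$, let $r_i$ be the columns of $R$, and let $g$ be a standard Gaussian vector. Then $\E\|Lg\|_\infty\le C\sqrt{\log m}\,\gamma_2(A)$. We give two private estimates of $Rx$, to be multiplied by $L$, and use the better one.

For $\delta>0$, release $Rx+g/\mu$ with $\mu=\eps/\sqrt{8\ln(\eps/\delta)}$. In the worst case the privacy loss $\ell$ is normal with mean $\mu^2/2\le\eps/2$ and variance $\mu^2$. The release is $(\eps,\delta)$-DP because
\[
\E(1-e^{\eps-\ell})_+\le\E(\ell-\eps)_+\le\mu e^{-\eps^2/(8\mu^2)}\le\delta.
\]

For pure DP, let $\Lambda=2\ln(2n)$, $s=2\Lambda/\eps$ and $\mu=\eps/\sqrt{2\Lambda}$. Let $J\in\mathbb Z^n$ have independent coordinates with $\Pr[J_i=j]\propto e^{-\Lambda|j|}$. Release $Rx+g/\mu+sRJ$, and let $p$ be the density of the noise. Shifting $J_i$ by one shows that $p(y\pm sr_i)\le e^\Lambda p(y)$.

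The function $t\mapsto p(y+tr_i)e^{\mu^2t^2/2}$ is a mixture of log-convex functions, because $\|r_i\|_2\le1$. It is therefore log-convex. Interpolating between $t=0$ and $t=\pm s$ gives
\[
\ln p(y\pm r_i)-\ln p(y)\le\frac\Lambda s+\frac{\mu^2s}2=\eps.
\]
So the release is $\eps$-DP. The entries of $A$ are at most $\gamma_2(A)$ in absolute value, and $\E|J_i|\le3e^{-\Lambda}$. The term $sRJ$ thus adds at most $3sne^{-\Lambda}\gamma_2(A)\le C\gamma_2(A)/\eps$ to the expected error.
\end{proof}

\end{document}
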